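\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\bfx}{{\mathbf x}}
\newcommand{\bfA}{{\mathbf A}}
\newcommand{\bfE}{{\mathbf E}}
\newcommand{\bfb}{{\mathbf b}}
\newcommand{\bfc}{{\mathbf c}}
\newcommand{\real}{{\mathsf{Re}}}
\newcommand{\cHtwo}{{\mathcal H_2}}
\newcommand{\cHtwoW}{{\mathcal H_2(W)}}
\newcommand{\fF}{\mathfrak{F}}

\title{A Short Proof of the Interpolatory Weighted-$\cHtwo$\\
Optimality Conditions for SISO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ani\'c, Beattie, Gugercin, and Antoulas found Hermite interpolation
conditions that are necessary for optimal weighted-$\cHtwo$ reduction of a
real, stable SISO system, the weight being a real, stable, proper rational
function with simple poles. We give a short proof of their theorem. One
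explicit family of real perturbations shows that the square of the reduced
transfer function, multiplied by the reflected interpolation error, has no
poles in the left half plane. All the interpolation conditions follow at
once. The argument does not expand the reduced model in partial fractions or
determine a tangent space, and it treats real, nonreal, and repeated reduced
poles alike.
\end{abstract}

\section{Introduction}

Let $G(s)=\bfc^T(s\bfE-\bfA)^{-1}\bfb$ be the transfer function of a stable
single input/single output (SISO) system
\[
\bfE\,\dot{\bfx}(t)=\bfA\bfx(t)+\bfb\,u(t),\qquad y(t)=\bfc^T\bfx(t),
\]
with real coefficients and invertible $\bfE$. In model reduction, $G$ is
replaced by a system of the same kind having a smaller order $r$. The
transfer functions of such systems are the fractions
\begin{equation}\label{eq:ND}
G_r(s)=\frac{N(s)}{D(s)},\qquad \deg N<\deg D=r,
\end{equation}
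where $N$ and $D$ are real polynomials and $D$ is monic with all its zeros in
the open left half plane. We call these fractions \emph{feasible}.
Feasibility is an open condition on the $2r$ free coefficients. This remains
true if $N$ and $D$ are required to be coprime, so either convention may be
used below.

Write $\cHtwo$ for the Hardy space of the right half plane, and call a
function $H$ \emph{real} if $H(\bar s)=\overline{H(s)}$. All we shall use
about $G$ is that it is a real element of $\cHtwo$.

\subsection{Optimal Model Reduction and Interpolation}

An $\cHtwo$-optimal reduced model matches $G$ and $G'$ at the mirror images
of its own poles. This goes back to Walsh \cite{walsh} and to Meier and
Luenberger \cite{ml}, and it underlies the algorithm of Gugercin, Antoulas,
and Beattie \cite{gab}. Two styles of proof are common. One varies each pole
and each residue of $G_r$. The other determines the tangent space to the
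feasible set and expresses orthogonality to that space as interpolation; see
\cite{lkd,mbdg} for recent accounts.

\subsection{The Weighted Problem}

A weight makes accuracy at some frequencies count for more than at others. As
in \cite{abga,bbg}, we take a real, stable, proper rational weight with
simple poles $\gamma_k$ and residues $\psi_k$:
\begin{equation}\label{eq:W}
W(s)=w_0+\sum_{k=1}^{p}\frac{\psi_k}{s-\gamma_k},\qquad \real\,\gamma_k<0 .
\end{equation}
For $H_1,H_2\in\cHtwo$ put
\[
\langle H_1,H_2\rangle_{\cHtwo}
=\frac1{2\pi}\int_{-\infty}^{\infty}
\overline{H_1(\imath\omega)}\,H_2(\imath\omega)\,d\omega,
\qquad
\langle H_1,H_2\rangle_{\cHtwoW}=\langle H_1W,H_2W\rangle_{\cHtwo}.
\]
Both products are real when $H_1$ and $H_2$ are real. The weighted-$\cHtwo$
problem is to
\begin{equation}\label{eq:prob}
\text{minimize}\quad \|G-G_r\|_{\cHtwoW}\quad\text{over feasible } G_r .
\end{equation}
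A \emph{local minimizer} is a feasible $G_r$ whose error is least in some
neighborhood of its coefficients. Every solution of (\ref{eq:prob}) is one.

Matrix-equation conditions for weighted optimality were given by Halevi
\cite{halevi}. Critical points of the analogous problem on the circle were
studied by Leblond, Saff, and Wielonsky \cite{lsw}. The interpolatory
conditions proved here are due to Ani\'c, Beattie, Gugercin, and Antoulas
\cite[\S2.2]{abga}. Breiten, Beattie, and Gugercin \cite{bbg} extended them
to several inputs and outputs, a setting we do not treat. Our contribution is
the proof, which is compared with earlier arguments in
Section~\ref{sec:compare}.

\section{Weighted-$\cHtwo$ model reduction}

We use two standard facts about Cauchy integrals. The first is Cauchy's
formula \cite[Ch.~11]{duren}: for real $h\in\cHtwo$,
\begin{equation}\label{eq:cauchy}
\Big\langle h,\frac1{s-\nu}\Big\rangle_{\cHtwo}
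=\frac1{2\pi}\int_{-\infty}^{\infty}
\frac{h(-\imath\omega)}{\imath\omega-\nu}\,d\omega=h(-\nu),
\qquad \real\,\nu<0 .
\end{equation}
The second is that the Cauchy integral
$\int v(\omega)(\imath\omega-\mu)^{-1}d\omega$ of any $v\in L_2(\mathbb R)$
is analytic for $\real\,\mu<0$, by differentiation under the integral sign.

\subsection{A representation of the weighted-$\cHtwo$ inner product}

The optimality conditions are stated through the linear map of \cite{abga},
\begin{equation}\label{eq:F}
\fF[H](s)=H(s)W(s)W(-s)
+\sum_{k=1}^{p}H(-\gamma_k)W(-\gamma_k)\frac{\psi_k}{s+\gamma_k}.
\end{equation}
The following identity appears in \cite[\S2.1]{abga}, for $\mu$ away from the
poles of $H$ and $W$. We prove it directly.

\begin{lem}\label{lem:rep}
Let $H\in\cHtwo$ be real and let $W$ be as in (\ref{eq:W}). Then $\fF[H]$
extends analytically to the whole open right half plane, and
\begin{equation}\label{eq:rep}
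\Big\langle H,\frac1{s-\mu}\Big\rangle_{\cHtwoW}=\fF[H](-\mu),
\qquad \real\,\mu<0 .
\end{equation}
\end{lem}

\noindent{\bf Proof:}
For $\mu\notin\{\gamma_1,\dots,\gamma_p\}$,
\[
\frac{W(s)}{s-\mu}=\frac{W(\mu)}{s-\mu}
+\sum_{k=1}^{p}\frac{\psi_k}{\gamma_k-\mu}\cdot\frac1{s-\gamma_k}.
\]
Pairing $HW$ with both sides and applying (\ref{eq:cauchy}) gives
(\ref{eq:rep}). The left side of (\ref{eq:rep}) is analytic for
$\real\,\mu<0$, so the singularities of the right side at $\mu=\gamma_k$ are
removable. \hfill$\Box$

\subsection{Weighted-$\cHtwo$ optimality conditions}

A function has a double zero at a simple pole of $G_r$ precisely when it
cancels the pole of $G_r^2$ there. This suggests looking for a perturbation
whose derivative involves $G_r^2$.

\begin{thm}\label{thm:main}
Let $G\in\cHtwo$ be real, let $W$ be as in (\ref{eq:W}), and let $G_r$ be a
local minimizer of (\ref{eq:prob}). Put $F=\fF[G]$ and $F_r=\fF[G_r]$. If
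$\hat\lambda$ is a pole of $G_r$ of order $m$, then $F-F_r$ vanishes at
$-\hat\lambda$ to order at least $2m$. In particular, if $G_r$ has simple
poles $\hat\lambda_1,\dots,\hat\lambda_r$, then
\begin{equation}\label{eq:hermite}
F_r(-\hat\lambda_k)=F(-\hat\lambda_k)
\quad\text{and}\quad
F_r'(-\hat\lambda_k)=F'(-\hat\lambda_k),\qquad k=1,\dots,r .
\end{equation}
\end{thm}

\noindent{\bf Proof:}
Write $G_r=N/D$ as in (\ref{eq:ND}). Fix a real $\mu<0$ with $D(\mu)\ne0$,
and set $\kappa=G_r(\mu)$. Since $N-\kappa D$ vanishes at $\mu$, the quotient
$M=(N-\kappa D)/(s-\mu)$ is a real polynomial of degree less than $r$. Hence
\begin{equation}\label{eq:curve}
G_r^{(\varepsilon)}=\frac{N+\varepsilon\kappa M}{D-\varepsilon M}
\end{equation}
is feasible for all small real $\varepsilon$. Subtracting $G_r$ gives
\[
G_r^{(\varepsilon)}-G_r=\frac{\varepsilon\,\Delta}{1-\varepsilon M/D},
\qquad\text{where}\quad
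\Delta=\frac{(N+\kappa D)M}{D^2}=\frac{G_r(s)^2-G_r(\mu)^2}{s-\mu}.
\]
Here $\Delta\in\cHtwo$ is real, and $M/D$ and $W$ are bounded on the
imaginary axis. Therefore
\[
\|G-G_r^{(\varepsilon)}\|_{\cHtwoW}^2
=\|G-G_r\|_{\cHtwoW}^2
-2\varepsilon\,\langle G-G_r,\Delta\rangle_{\cHtwoW}
+\mathcal O(\varepsilon^2),
\]
and optimality forces $\langle G-G_r,\Delta\rangle_{\cHtwoW}=0$. By
Lemma~\ref{lem:rep} with $H=G-G_r$, this equation reads
\begin{equation}\label{eq:key}
G_r(\mu)^2\,\big(F(-\mu)-F_r(-\mu)\big)
=\Big\langle G-G_r,\ \frac{G_r(s)^2}{s-\mu}\Big\rangle_{\cHtwoW}.
\end{equation}

Now let $\mu$ vary. In the half plane $\real\,\mu<0$, the left side of
(\ref{eq:key}) is meromorphic and the right side, a Cauchy integral of an
$L_2$ function, is analytic. They agree on a real interval, so by the
identity theorem the left side has no poles in this half plane. At
$\mu=\hat\lambda$ its first factor has a pole of order $2m$, so its second
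factor vanishes to order at least $2m$. \hfill$\Box$

\medskip
The conditions (\ref{eq:hermite}) are the theorem of \cite{abga}. Only real
competitors were used, so a real $G_r$ that is optimal among complex systems
is covered as well. Note also that the form (\ref{eq:W}) of the weight
entered only through Lemma~\ref{lem:rep}. If (\ref{eq:rep}) is taken as the
definition of $\fF$, the same proof applies to every real weight that is
bounded and analytic in the right half plane.

\subsection{A comparison with earlier proofs}\label{sec:compare}

The proof in \cite{abga} begins with a residue formula for the weighted inner
product, worked out for simple and for double poles. This yields one identity
for the kernel $(s-\mu)^{-1}$ and another for $(s-\mu)^{-2}$. Two arguments
by contradiction follow, one moving a residue of $G_r$ and one moving a pole,
each in a suitably chosen complex direction. In \cite{bbg} the inner product
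formula is obtained by residues and a density argument, and the pole-residue
form of $G_r$ is again perturbed term by term. Here one kernel and one
perturbation formula suffice, and the derivative conditions need no argument
of their own.

Two case distinctions also disappear. Changing a single term with a nonreal
pole produces a nonreal system, so a term-by-term proof over real systems
must treat conjugate pairs separately. The systems (\ref{eq:curve}) are
always real. Also, the kernel identities in \cite{abga} exclude the poles of
$W$, whereas Theorem~\ref{thm:main} allows $G_r$ to share poles with $W$ or
with $G$.

The tangent space proof of the unweighted theorem, given concisely in
\cite[Theorem~2.2]{lkd}, could also be combined with Lemma~\ref{lem:rep}.
After the first variation it takes three further steps. It uses coprimality
and a dimension count to show that every $P/D^2$ with $P$ real and
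$\deg P<2r$ is a tangent vector. It passes to the complex span of these
vectors. It then identifies the orthogonal complement of that span. In the
proof above, the identity theorem replaces all three steps, and coprimality
plays no role.

Varying a numerator and a denominator is a classical idea, and $\Delta$ is
one of the directions $G_rH_1+H_2$ in the unweighted orthogonality conditions
of \cite{gab}, with $H_1=M/D$ and $H_2=\kappa M/D$. Testing an orthogonality
relation against a divided difference, in order to move a factor out of a
Cauchy integral, is also classical. It gives the remainder formula for
rational interpolants of Markov functions \cite[Ch.~6]{st}. What appears to
be new is to use the divided difference of $G_r^2$ itself, realized by the
explicit feasible curve (\ref{eq:curve}), so that the first variation is
already the identity (\ref{eq:key}).

\section{An example}

A locally optimal model can indeed share a pole with the weight. Take $r=1$,
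a real parameter $\delta$, and
\[
W(s)=G_r(s)=\frac1{s+1},\qquad
G(s)=\frac1{s+1}+\delta\,\frac{3s^2-2s+1}{(s+1)^3}.
\]
With $h=(G-G_r)W$ we have $h(1)=\delta/8$, and (\ref{eq:F}) gives
\[
F(s)-F_r(s)=\frac{h(1)-h(s)}{s-1}
=\delta\,\frac{(s-1)^2(s+7)}{8(s+1)^4}.
\]
Let $J(\phi,\lambda)=\|G-\phi/(s-\lambda)\|^2_{\cHtwoW}$. By
Lemma~\ref{lem:rep}, its partial derivatives at $(1,-1)$ are $-2(F-F_r)(1)$
and $2(F-F_r)'(1)$, and both vanish. Its Hessian there is continuous in
$\delta$. For $\delta=0$ it is twice the weighted Gram matrix of $(s+1)^{-1}$
and $(s+1)^{-2}$, which is positive definite. So $G_r$ is a strict local
minimizer for small $\delta$. The left side of (\ref{eq:key}) equals
\[
\delta\,\frac{7-\mu}{8(1-\mu)^4},
\]
in which the double pole of $G_r(\mu)^2$ at $\mu=-1$ has been cancelled.

\section{Conclusions}

For real, stable SISO systems and weights of the form (\ref{eq:W}), the
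interpolatory weighted-$\cHtwo$ optimality conditions express the fact that
$G_r(\mu)^2\big(F(-\mu)-F_r(-\mu)\big)$ is analytic in the left half plane.
This fact follows from Cauchy's formula, the perturbation (\ref{eq:curve}),
and the identity theorem, whatever the multiplicities of the reduced poles.

\begin{thebibliography}{99}

\bibitem{abga}
B.~Ani\'c, C.~Beattie, S.~Gugercin, and A.~C. Antoulas.
Interpolatory weighted-$\mathcal H_2$ model reduction.
{\em Automatica}, 49(5):1275--1280, 2013. Section numbers refer to
arXiv:1201.2592.

\bibitem{bbg}
T.~Breiten, C.~Beattie, and S.~Gugercin.
Near-optimal frequency-weighted interpolatory model reduction.
{\em Systems \& Control Letters}, 78:8--18, 2015. arXiv:1309.0136.

\bibitem{duren}
P.~L. Duren.
{\em Theory of $H^p$ Spaces}. Academic Press, 1970.

\bibitem{gab}
S.~Gugercin, A.~C. Antoulas, and C.~Beattie.
$\mathcal H_2$ model reduction for large-scale linear dynamical systems.
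{\em SIAM J. Matrix Anal. Appl.}, 30(2):609--638, 2008.

\bibitem{halevi}
Y.~Halevi.
Frequency weighted model reduction via optimal projection.
{\em IEEE Trans. Automat. Control}, 37(10):1537--1542, 1992.

\bibitem{lkd}
S.~Lagauw, L.~Kayser, and B.~De~Moor.
Porteous meets Walsh: Counting critical points for $\mathcal H_2$-norm model
order reduction using algebraic geometry behind multiparameter eigenvalue
problems. arXiv:2611.00258, 2026.

\bibitem{lsw}
J.~Leblond, E.~B. Saff, and F.~Wielonsky.
Weighted $H^2$ rational approximation and consistency.
{\em Numer. Math.}, 90:521--553, 2002.

\bibitem{ml}
L.~Meier and D.~G. Luenberger.
Approximation of linear constant systems.
{\em IEEE Trans. Automat. Control}, 12(5):585--588, 1967.

\bibitem{mbdg}
P.~Mlinari\'c, C.~A. Beattie, Z.~Drma\v{c}, and S.~Gugercin.
IRKA is a Riemannian gradient descent method. arXiv:2311.02031, 2023.

\bibitem{st}
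H.~Stahl and V.~Totik.
{\em General Orthogonal Polynomials}. Cambridge University Press, 1992.

\bibitem{walsh}
J.~L. Walsh.
{\em Interpolation and Approximation by Rational Functions in the Complex
Domain}. American Mathematical Society, third edition, 1960.

\end{thebibliography}
\end{document}
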